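# Neural Networks with Weights of Bounded Kolmogorov Complexity: An Exact Hierarchy Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Gavaldà and Siegelmann classified polynomial-time recurrent neural networks by the time-bounded Kolmogorov complexity of their real weights. They gave a sufficient condition for one level of this classification to be properly contained in another. We give a necessary and sufficient condition for containment, valid for arbitrary families of nondecreasing bounds, computable or not. It says that a bound matters exactly at the input lengths that can themselves be described within the bound. For bounds of order at least $\log\log\log n$ the condition reduces to a comparison of growth rates, and $\log\log\log n$ is the precise threshold for this. For recursive bounds, every separation is witnessed by a recursive language and a net with computable weights. For nets with a prescribed number of irrational weights and polynomial-time computable bounds, we obtain a criterion that is exact up to an additive constant. At complexity $\log\log n$, for example, every additional weight adds power.

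## 1 Introduction

Suppose that the real weights of a neural net are to be sent over a slow channel, and that $f(n)$ transmitted bits must suffice to reconstruct quickly the first $n$ digits of a weight. If we pay for a better channel, can the net solve new problems?

Let $\mathrm{Net}(f)$ be the class of languages accepted in polynomial time by nets whose weights can be sent at rate $O(f)$. The Hierarchy Theorem of Balcázar, Gavaldà and Siegelmann [3] says that $\mathrm{Net}(g)\subsetneq\mathrm{Net}(f)$ if $f$ is sublinear and polynomial-time computable, and $g(p(n))=o(f(n))$ for every polynomial $p$. It does not cover bounds that are far apart only occasionally, bounds that cross, or an upper bound that is hard to compute. Nor does it tell when two classes coincide.

The purpose of this paper is to settle all these cases. More precisely, let $\kappa(n)$ be the length of a shortest program that prints the number $n$ within $n$ steps. For arbitrary nondecreasing $f$ and $g$, we prove that $\mathrm{Net}(f)\subseteq\mathrm{Net}(g)$ if and only if for every $d$ there is a $c$ such that, for all $n$,
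$$\kappa(n)\le d\,f(n)\quad\Longrightarrow\quad \min(f(n),n)\le c\,g(n^c).$$

Our main tool is a normal form for weights. Whenever a weight begins to need more bits of its description, those same bits identify the position at which this happens. So a weight can deliver new information only at lengths that have short descriptions. Conversely, it can deliver information at all such lengths.

In informal terms, we show:

1. that nets with any complexity bounds on their weights are equivalent to Turing machines that receive advice at easily described lengths (Theorem 3);
2. that the condition above, extended to families of bounds, decides every inclusion, and that for recursive bounds the separating nets have computable weights (Theorem 4);
3. that growth rates alone decide inclusion for all bounds of order at least $\log\log\log n$, and that this fails for every lower threshold (Theorems 5 and 6);
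4. and that for nets with a fixed number of irrational weights and a polynomial-time computable bound, an unbounded additive gap already separates (Theorem 7).

## 2 Preliminaries

### 2.1 The Neural Network Model

A *net* has finitely many neurons. Its state $x(t)\in[0,1]^N$ starts at zero and evolves by
$$x(t+1)=\sigma\big(Wx(t)+Vu(t)+b\big),$$
where $u(t)$ is the input and $\sigma(z)=\min(1,\max(0,z))$ acts on each coordinate. The real entries of $W$, $V$ and $b$ are the *weights*.

We use the input and output convention of Siegelmann and Sontag [12, 13]. One binary input line carries the input word, a bit per step, and a second is on while the word lasts. Two output neurons take only the values 0 and 1. One signals that the answer is ready, and the other gives it. A net accepts a language in polynomial time if it answers every input correctly within a polynomial number of steps.

### 2.2 Related Previous Work

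In polynomial time, nets accept exactly P with rational weights [13], and exactly P/poly with real weights [12]. We use the underlying simulations in the following form. For a binary sequence $\alpha$, let $\delta_4(\alpha)=\sum_{i\ge1}(2\alpha_i+1)4^{-i}$. Let $\mathrm P(\alpha^1,\dots,\alpha^r)$ be the class of languages decidable in polynomial time by Turing machines with the sequences $\alpha^j$ on read-only tapes.

**Theorem 1** ([12, 13]; see the proof of Theorem 3 in [3]).

(a) *If a net accepts $A$ in polynomial time, and $\alpha^1,\dots,\alpha^r$ are the binary expansions of the fractional parts of its irrational weights, then $A\in\mathrm P(\alpha^1,\dots,\alpha^r)$.*

(b) *Every $A\in\mathrm P(\alpha^1,\dots,\alpha^r)$ is accepted in polynomial time by a net that has $r$ weights $\delta_4(\alpha^1),\dots,\delta_4(\alpha^r)$ and whose other weights are rational.*

Part (b) is written in [3] for $r=1$. The net there simulates a stack machine, holding the $\delta_4$ code of each stack in a neuron, and loads the sequence into a stack through one connection. For general $r$, each sequence is loaded into its own stack in the same way.

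The theorem that we improve reads as follows, in the notation of Section 3.

**Theorem 2** ([3, Theorem 6]). *Suppose that $\mathcal F$ contains a polynomial-time computable $f=o(n)$ such that $g(p(n))=o(f(n))$ for all $g\in\mathcal G$ and all polynomials $p$. Then $\mathrm{Net}(\mathcal G)\subsetneq\mathrm{Net}(\mathcal F)$.*

Three other lines of work are close to ours.

- Cabessa and Strozecki [7] rederive this hierarchy by diagonalization and extend it to evolving and stochastic nets. They too give sufficient conditions for strict inclusion between classes of bounds of increasing growth. We know of no earlier necessary and sufficient condition.
- The complexity measure is due to Kobayashi [11]; see [2, 5] for its theory. The measure argument in Section 7 adapts his proof that almost every sequence is incompressible. Storing advice in blocks of geometrically growing length is a device from the study of logarithmic advice [4]. Hugel [10] proves fine hierarchies in the advice length for ordinary advice classes.
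- The gap theorem of Trakhtenbrot and Borodin [6] shows that time hierarchies can fail for nonconstructible bounds. Csima and Montalbán [8] found an unbounded nondecreasing function so slow that allowing it as extra initial-segment complexity admits only $K$-trivial sequences; see also [1]. Theorem 6 and Corollary 5.2 exhibit analogous phenomena for nets and locate them exactly.

### 2.3 Complexity Theory

We write $\alpha_{1:n}$ for the first $n$ bits of $\alpha$, and $\log n$ for $\max(1,\lceil\log_2n\rceil)$. A tally set $T\subseteq\{0\}^+$ is identified with the sequence whose $i$th bit is 1 exactly when $0^i\in T$. We fix an injective coding $\langle n,i,j\rangle$ of triples by numbers. It is computable and invertible in polynomial time, and its value lies between $n$ and a polynomial in $n+i+j$. Constants are positive integers.

A *bound* is a nondecreasing function from the positive integers to the positive integers. (Monotonicity is used tacitly in the proof of Theorem 2, and we assume it throughout.) A bound $f$ is *constructible* if $f(n)$ can be computed in time polynomial in $n$. We put
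$$\bar f(n)=\min(f(n),n).$$

A *family* is any nonempty set of bounds. For a family $\mathcal G$, let $\mathcal G^*$ consist of the functions
$$n\mapsto c\,\big(g_1(n^c)+\dots+g_r(n^c)\big),\qquad c,r\ge1,\quad g_1,\dots,g_r\in\mathcal G .$$
If $g,g'\in\mathcal G^*$ and $a$ is a constant, then $g+g'$, $ag$, $g+a$ and $g(n^a)$ are each bounded by a member of $\mathcal G^*$. In particular, if a function is bounded by a member of $\mathcal G^*$ with finitely many exceptions, then it is bounded everywhere by another member.

## 3 Kolmogorov Complexity of Weights and of Lengths

Our machines have two input tapes, holding a word $w$ and a number $n$ in binary. We write $M(w,n)$ for the output, and $M(w)$ for $M(w,1)$. In $t$ steps a machine sees at most the first $t$ cells of $w$.

Fix a standard universal machine $U$. For each $M$ there are a word $e_M$ and a constant $c_M$ such that, if $M$ halts on $(w,n)$ in $t$ steps, then $U$ gives the same output on $(e_Mw,n)$ within $c_Mt^2$ steps.

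**Definition 3.1** ([3], after [11]). A sequence $\alpha$ is in $K[f,\mathrm{poly}]$ if there are a sequence $\beta$ and a polynomial $p$ such that, for almost all $n$ and all $\ell\ge f(n)$, the machine $U$ outputs $\alpha_{1:n}$ on $(\beta_{1:\ell},n)$ within $p(n)$ steps. A real is in $K[f,\mathrm{poly}]$ if a binary expansion of its fractional part is.

It is convenient to dispense with $U$ and with the exceptions. A *decoder* is a machine $M$ that halts on every $(w,n)$ within $p(n)$ steps, where the *clock* $p$ is a nondecreasing polynomial with $p(n)\ge n$. We say that $\alpha$ has *rate* $f$ if, for some decoder $M$ and some *seed* $\beta$,
$$M(\beta_{1:\ell},n)=\alpha_{1:n}\qquad\text{for all }n\ge1\text{ and all }\ell\ge f(n).$$
Since $M$ sees only $p(n)$ cells, this equality then holds for all $\ell\ge\min(f(n),p(n))$.

**Lemma 3.2.** Let $f$ and $g$ be bounds.

(a) A sequence has rate $f$ if and only if it is in $K[f+c,\mathrm{poly}]$ for some $c$. In particular, rate $f+c$ implies rate $f$.

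(b) If $\alpha$ has rate $f$, and $f(n)\le g(n^c)+c$ for all $n$, then $\mathrm P(\alpha)=\mathrm P(\alpha')$ for some $\alpha'$ of rate $g$.

*Proof.* (a) Given a decoder $M$ and a seed $\beta$, use $e_M\beta$ in Definition 3.1. Conversely, a decoder can store the first $c$ bits of $\beta$, simulate $U$ under a clock, and use a table for the finitely many exceptional $n$.

(b) Put $\alpha_i$ at position $i^c$ of $\alpha'$, and zeros elsewhere. To print $\alpha'_{1:n}$ it suffices to decode $\alpha_{1:k}$ for $k=\lfloor n^{1/c}\rfloor$, and $f(k)\le g(n)+c$. Now apply (a). ∎

**Definition 3.3.** For a family $\mathcal F$, the class $\mathrm{Net}(\mathcal F)$ consists of the languages accepted in polynomial time by nets in which each weight lies in $K[cf,\mathrm{poly}]$ for some $f\in\mathcal F$ and some $c$. We write $\mathrm{Net}(f)$ for $\mathrm{Net}(\{f\})$.

The class $\mathrm{Net}_r(f)$ consists of the languages accepted in polynomial time by nets with at most $r$ irrational weights, each in $K[f+c,\mathrm{poly}]$ for some $c$.

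Thus $\mathrm{Net}(\mathcal F)$ is the class that [3] attaches to the closure of $\mathcal F$ under $O(\cdot)$.

**Lemma 3.4.** A language is in $\mathrm{Net}(\mathcal F)$ if and only if it is in some $\mathrm P(\alpha^1,\dots,\alpha^r)$ where each $\alpha^j$ has rate $cf_j$ for some $f_j\in\mathcal F$ and some $c$. It is in $\mathrm{Net}_r(f)$ if and only if it is in some $\mathrm P(\alpha^1,\dots,\alpha^r)$ where each $\alpha^j$ has rate $f$.

*Proof.* Binary expansions of rationals have rate 1. The number $\delta_4(\alpha)$ has the binary expansion $\alpha_11\alpha_21\cdots$, which has every rate that $\alpha$ has. Both claims now follow from Theorem 1 and Lemma 3.2(a). ∎

Sequences of constant rate can be printed in polynomial time, and every sequence has rate $n$. Hence $\mathrm{Net}(1)=\mathrm P$ and $\mathrm{Net}(n)=\mathrm{P/poly}$.

We also need to measure the complexity of an input length. For this we use a case of Hartmanis's time-bounded complexity [9].

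**Definition 3.5.** Let $\kappa(n)$ be the least length of a word $w$ on which $U$ outputs the binary numeral of $n$ within $n$ steps. If there is no such word, $\kappa(n)=\infty$.

**Lemma 3.6.**

(a) Fewer than $2^{\ell+1}$ numbers satisfy $\kappa(n)\le\ell$. Hence $\kappa(n)\to\infty$.

(b) If $\kappa(n)$ is finite, then $\kappa(n)\le n$. Hence $\kappa$ is computable, and $\kappa(n)\le df(n)$ implies $\kappa(n)\le d\bar f(n)$.

(c) For all large $k$, $\kappa(2^{2^k})\le\log k+O(1)$.

(d) Let $M$ be a machine and $q$ a polynomial. For every large enough $b$ there are $e$ and $m_0$ with the following property: if $m\ge m_0$ and $M$ outputs $m$ on $w$ within $q(m)$ steps, then $\kappa(m^b)\le|w|+e$.

*Proof.* Part (a) follows by counting programs. For (b), a program that halts within $n$ steps can be cut down to its first $n$ bits. For (c), the numeral of $2^{2^k}$ can be printed from that of $k$ in $2^{O(k)}$ steps.

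For (d), let $M_b$ run $M$ and raise the result to the power $b$. For large $m$ this takes at most $q(m)+m$ steps. So $U$ outputs $m^b$ on $e_{M_b}w$ within $c_{M_b}(q(m)+m)^2$ steps. If $b>2\max(1,\deg q)$, this is at most $m^b$ for large $m$. ∎

## 4 Equivalence of Nets and Scheduled Advice

The characterization of nets by advice classes in [3, Theorem 4] requires the bounds to satisfy closure and computability conditions. In this section we give one that holds for every family. The advice is released in blocks, at lengths whose complexity is at most proportional to the size of the block.

**Definition 4.1.** A *schedule* $S$ consists of a set $I\subseteq\{0,1,2,\dots\}$ and, for each $i\in I$, a number $n_i\ge2^i$ and a word $x_i$ of length $2^i$. We require that, for some constant $d$,
$$\kappa(n_i)\le d\,2^i\qquad\text{for all }i\in I.$$
The schedule *fits* a family $\mathcal F$ if there is a $g\in\mathcal F^*$ with $2^i\le g(n_i)$ for all $i\in I$. Its tally set is
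$$T_S=\{\,0^{\langle n_i,i,j\rangle}\mid i\in I,\ 0\le j\le2^i,\ \text{bit }j+1\text{ of the word }1x_i\text{ is }1\,\}.$$

The entries with $j=0$ serve as markers. With access to $T_S$, one can therefore list all triples $(i,n_i,x_i)$ with $n_i\le n$ in time polynomial in $n$.

We first turn schedules into weights.

**Lemma 4.2.** Let $S$ be a schedule, and let $g$ be a bound with $2^i\le g(n_i)$ for all $i\in I$. Then $T_S$ has rate $cg$ for some $c$.

*Proof.* For $i\in I$, choose a word $w_i$ of length at most $d2^i$ on which $U$ outputs $n_i$ within $n_i$ steps. The seed is $B_0B_1B_2\cdots$, where the block $B_i$ has length $(d+2)2^i$. If $i\in I$, then $B_i=x_iw_i10\cdots0$. Otherwise $B_i$ consists of zeros.

On input $(w,n)$, the decoder considers the blocks with $2^i\le n$ that lie entirely within $w$. From each nonzero block it extracts $x_i$ and $w_i$, and runs $U$ on $w_i$ for $n$ steps. If $U$ halts, the decoder has learned $n_i$, and it writes the ones of $T_S$ that come from $i$ and have position at most $n$. The remaining positions up to $n$ receive zeros. This takes time polynomial in $n$.

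When $w$ is a prefix of the seed, every 1 written is correct. Conversely, a 1 of $T_S$ at a position up to $n$ comes from an $i$ with $2^i\le n_i\le n$. For this $i$, the machine $U$ halts on $w_i$ in time. Moreover, $B_i$ ends before position
$$2(d+2)2^i\le2(d+2)\,g(n_i)\le2(d+2)\,g(n).$$
So no 1 is missed once $|w|\ge2(d+2)g(n)$. ∎

The converse is the key step. It assumes nothing about the computability of the bound.

**Lemma 4.3.** If $\alpha$ has rate $f$, then there is a schedule $S$ with $\mathrm P(\alpha)\subseteq\mathrm P(T_S)$ and $2^i\le2f(n_i)$ for all $i\in I$.

*Proof.* Let $M$, $p$ and $\beta$ be the decoder, clock and seed for $\alpha$. Put $h(0)=0$. For $n\ge1$, let $h(n)$ be the least $\ell\ge0$ such that
$$M(\beta_{1:\ell'},n')=\alpha_{1:n'}\qquad\text{for all }\ell'\ge\ell\text{ and }1\le n'\le n.$$
Then $h$ is nondecreasing and $h(n)\le\min(f(n),p(n))$. Call $m$ a *jump* if $h(m)>h(m-1)$.

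*Jumps have short descriptions.* Let $m$ be a jump, let $w=\beta_{1:h(m)}$, and let $w^-$ be $w$ without its last bit. For $n<m$ we have $|w^-|\ge h(n)$, so both $M(w,n)$ and $M(w^-,n)$ equal $\alpha_{1:n}$. Also $M(w,m)=\alpha_{1:m}$.

By the minimality of $h(m)$, the displayed equality fails for some $\ell'\ge h(m)-1$ and $n'\le m$. The only pair left is $\ell'=h(m)-1$ and $n'=m$. Thus
$$m\ \text{ is the least }n\text{ such that }\ M(w,n)\ne M(w^-,n).$$
A fixed machine finds $m$ from $w$ by trying $n=1,2,\dots$ in turn. Since $|w|\le p(m)$, it takes time polynomial in $m$. By Lemma 3.6(d), there are $b>\deg p$, $e$ and $m_0$ such that every jump $m\ge m_0$ satisfies
$$\kappa(m^b)\le h(m)+e\qquad\text{and}\qquad2p(m)\le m^b .$$

*The schedule.* Give each jump $m$ the index $\lceil\log_2h(m)\rceil$. For each index $i$ that occurs, let $m_i$ be the least jump with that index, so that $h(m_i)\le2^i<2h(m_i)$. Let $I$ consist of the indices with $m_i\ge m_0$. This omits only finitely many indices. For $i\in I$ put
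$$n_i=m_i^b,\qquad x_i=\beta_{1:2^i}.$$
Then $2^i<2p(m_i)\le n_i$ and $\kappa(n_i)\le(1+e)2^i$, so this is a schedule. Also $2^i<2f(m_i)\le2f(n_i)$.

*Recovering $\alpha$.* Store the words $\beta_{1:2^i}$ for the omitted indices. Given $n$, use $T_S$ to list the words $x_i$ with $n_i\le n^b$. Let $x$ be the longest among these, the stored words and the empty word. It is a prefix of $\beta$.

We claim that $|x|\ge h(n)$. If $h(n)>0$, let $m$ be the last jump up to $n$, and let $i$ be its index. Then $2^i\ge h(m)=h(n)$ and $m_i\le n$. So $\beta_{1:2^i}$ is stored or listed, which proves the claim. Hence $M(x,n)=\alpha_{1:n}$, and the whole computation takes time polynomial in $n$. ∎

**Theorem 3.** *For every family $\mathcal F$, a language is in $\mathrm{Net}(\mathcal F)$ if and only if it is in $\mathrm P(T_{S_1},\dots,T_{S_r})$ for finitely many schedules $S_1,\dots,S_r$ that fit $\mathcal F$.*

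*Proof.* The forward direction follows from Lemmas 3.4 and 4.3.

For the converse, let $S$ be a schedule with $2^i\le c\,(f_1(n_i^c)+\dots+f_s(n_i^c))$ for all $i\in I$, where $f_1,\dots,f_s\in\mathcal F$. Partition $I$ according to the first $j$ for which $f_j(n_i^c)$ is largest. This splits $S$ into schedules $S^1,\dots,S^s$, and on $S^j$ we have $2^i\le cs\,f_j(n_i^c)$.

By Lemma 4.2, $T_{S^j}$ has rate $n\mapsto c'f_j(n^c)$ for some $c'$. By Lemma 3.2(b), it is polynomial-time equivalent to a sequence of rate $c'f_j$. The set $T_S$ is the union of the sets $T_{S^j}$. Doing this for each of $S_1,\dots,S_r$ and applying Lemma 3.4 completes the proof. ∎

## 5 An Exact Hierarchy Theorem

We now prove the main result. Inclusions will come from Theorem 3. For separations we use incompressibility, as in [3], but in a time-bounded form that keeps the separating language recursive.

Call a schedule *incompressible* if each $x_i$ is the lexicographically first word of length $2^i$ that $U$ does not output within $2^{n_i}$ steps on any input $(w,n_i)$ with $|w|<2^i$. There are only $2^{2^i}-1$ such $w$, so this word exists. It is computable from $i$ and $n_i$.

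**Lemma 5.1.** If $S$ is incompressible and $T_S\in\mathrm{Net}(\mathcal G)$, then $S$ fits $\mathcal G$.

*Proof.* By Lemma 3.4, $T_S\in\mathrm P(\alpha^1,\dots,\alpha^r)$, where $\alpha^j$ has rate $cg_j$ and $g_j\in\mathcal G$. Let $p$ be a common clock for the decoders.

There is a constant $a$ such that, for $n_i\ge2$, the word $x_i$ can be computed in time polynomial in $n_i$ from $i$, $n_i$ and the first $n_i^a$ bits of each $\alpha^j$. Those bits can be decoded from the prefix $v_j$ of the $j$th seed of length $\min(cg_j(n_i^a),p(n_i^a))$.

Form a word consisting of $1^i0$ followed by $v_1,\dots,v_r$, where each $v_j$ has its bits doubled and is terminated by $01$. From this word and $n_i$, a fixed machine computes $x_i$ in time polynomial in $n_i$. For large $i$, its simulation by $U$ takes at most $2^{n_i}$ steps. The choice of $x_i$ then gives
$$2^i\le i+2c\sum_{j=1}^rg_j(n_i^a)+O(1).$$
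Therefore $2^i\le4c\sum_jg_j(n_i^a)$ for all but finitely many $i\in I$, and $S$ fits $\mathcal G$. ∎

**Theorem 4** (EXACT HIERARCHY THEOREM). *For any two families $\mathcal F$ and $\mathcal G$, the following are equivalent:*

1. *$\mathrm{Net}(\mathcal F)\subseteq\mathrm{Net}(\mathcal G)$.*
2. *For every $f\in\mathcal F$ and every $d$ there is a $g\in\mathcal G^*$ such that, for all $n$,*
$$\kappa(n)\le d\,f(n)\quad\Longrightarrow\quad\min(f(n),n)\le g(n).$$

*If condition 2 fails for $f$, then some tally language outside $\mathrm{Net}(\mathcal G)$ is accepted in polynomial time by a net with a single irrational weight, which lies in $K[cf,\mathrm{poly}]$ for some $c$. If $f$ is recursive, the language can be taken recursive and the weight computable.*

*Proof.* **2 implies 1.** By Lemma 3.4 and Theorem 3, it suffices to show the following: if $\alpha$ has rate $cf$ with $f\in\mathcal F$, then $\mathrm P(\alpha)\subseteq\mathrm P(T_S)$ for a schedule $S$ that fits $\mathcal G$.

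Take the schedule given by Lemma 4.3. For some $d$ and all $i\in I$,
$$\kappa(n_i)\le d\,2^i\le2cd\,f(n_i).$$
Condition 2, applied with the constant $2cd$, yields a $g\in\mathcal G^*$ with $\bar f(n_i)\le g(n_i)$ for all $i\in I$. Since $2^i\le n_i$ and $2^i\le2cf(n_i)$, we get $2^i\le2c\bar f(n_i)\le2c\,g(n_i)$. So $S$ fits $\mathcal G$.

**1 implies 2.** Suppose that condition 2 fails for $f$ and $d$, and let
$$E=\{\,n\mid\kappa(n)\le df(n)\,\}.$$
Give each $n\in E$ the index $\lfloor\log_2\bar f(n)\rfloor$. Let $I$ be the set of indices that occur, and let $n_i$ be the least element of $E$ with index $i$. Then $2^i\le\bar f(n_i)\le n_i$. By Lemma 3.6(b), $\kappa(n_i)\le d\bar f(n_i)\le2d\,2^i$. So these numbers determine an incompressible schedule $S$.

Since $2^i\le f(n_i)$, Lemma 4.2 shows that $T_S$ has rate $cf$ for some $c$. By Theorem 1(b), $T_S$ is accepted in polynomial time by a net whose only possibly irrational weight is $\delta_4(T_S)$. This weight lies in $K[c'f,\mathrm{poly}]$ for some $c'$, so $T_S\in\mathrm{Net}(\mathcal F)$.

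Suppose that $T_S\in\mathrm{Net}(\mathcal G)$. Lemma 5.1 gives a $g\in\mathcal G^*$ with $2^i\le g(n_i)$ for all $i\in I$. For any $n\in E$, with index $i$, we then have
$$\bar f(n)<2\cdot2^i\le2g(n_i)\le2g(n).$$
This contradicts the choice of $f$ and $d$. Hence $T_S\notin\mathrm{Net}(\mathcal G)$.

Finally, if $f$ is recursive then so is $E$. Given $n$ and $i$, one can then decide whether $i\in I$ and $n=n_i$, and if so compute $x_i$. Thus $T_S$ is recursive and $\delta_4(T_S)$ is computable. ∎

Our first consequence determines when real weights add anything to rational ones.

**Corollary 5.2.** $\mathrm{Net}(f)=\mathrm P$ if and only if $f(n)/\kappa(n)\to0$. Some unbounded bound has this property.

*Proof.* Let $E_d=\{n\mid\kappa(n)\le df(n)\}$. By Theorem 4, $\mathrm{Net}(f)\subseteq\mathrm{Net}(1)=\mathrm P$ exactly when $\bar f$ is bounded on every $E_d$. On $E_d$ we have $\kappa\le d\bar f$, and $\kappa$ tends to infinity. So $\bar f$ is bounded on $E_d$ exactly when $E_d$ is finite. All the $E_d$ are finite exactly when $f/\kappa\to0$.

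For an unbounded example, take $f(n)=\max\big(1,\lfloor(\min_{m\ge n}\kappa(m))^{1/2}\rfloor\big)$. This is finite and unbounded by parts (c) and (a) of Lemma 3.6. ∎

So Theorem 2 becomes false if its computability hypothesis is simply deleted. Collapse to P is, however, the only way in which it can then fail.

**Corollary 5.3.** Let $f$ be any bound, and suppose that $g(n^c)=o(\bar f(n))$ for all $g\in\mathcal G$ and all $c$. Then $\mathrm{Net}(\mathcal G)\subsetneq\mathrm{Net}(f)$, unless both classes equal P.

*Proof.* The inclusion holds because every $g\in\mathcal G$ is $O(f)$. If $\mathrm{Net}(f)\ne\mathrm P$, then some set $E_d$ from the previous proof is infinite. Every member of $\mathcal G^*$ is $o(\bar f)$, so none bounds $\bar f$ on $E_d$. Apply Theorem 4. ∎

The next consequence shows that the hierarchy is dense and far from linearly ordered.

**Corollary 5.4.** Let $\mathcal G$ be countable and $\mathrm{Net}(\mathcal G)\subsetneq\mathrm{Net}(\mathcal F)$. Then there are families $\mathcal H_X$, indexed by the sets $X$ of positive integers, such that $\mathrm{Net}(\mathcal G)\subseteq\mathrm{Net}(\mathcal H_X)\subseteq\mathrm{Net}(\mathcal F)$ and
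$$\mathrm{Net}(\mathcal H_X)\subseteq\mathrm{Net}(\mathcal H_Y)\iff X\setminus Y\text{ is finite}.$$
In particular, continuum many pairwise incomparable classes lie between the two.

*Proof.* Take $f\in\mathcal F$ and $d$ for which condition 2 fails, and let $E=\{n\mid\kappa(n)\le df(n)\}$. Let $g_k$ be the sum of the first $k$ functions in an enumeration of $\mathcal G^*$. For each $k$, the difference $\bar f-g_k$ is unbounded above on $E$. Starting from $m_0=v_0=1$, we can therefore choose $m_k\in E$ with
$$m_k>m_{k-1}^{\,k}\qquad\text{and}\qquad v_k:=\bar f(m_k)>g_k(m_k)+kv_{k-1}.$$
Let $f_X(n)$ be the maximum of 1 and the numbers $v_k$ with $k\in X$ and $m_k\le n$. Put $\mathcal H_X=\mathcal G\cup\{f_X\}$.

Condition 2 is checked one bound at a time, and $f_X\le f$. Hence $\mathrm{Net}(\mathcal H_X)$ lies between the two given classes. If $X\setminus Y$ is finite, then $f_X=O(f_Y)$, which gives the inclusion.

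Suppose that $X\setminus Y$ is infinite. For $k\in X\setminus Y$ we have $\bar f_X(m_k)=v_k$ and, by Lemma 3.6(b), $\kappa(m_k)\le df_X(m_k)$. Any member of $\mathcal H_Y^*$ is bounded by $g(n)+cf_Y(n^c)$ for some $g\in\mathcal G^*$ and some $c$. At $n=m_k$, with $k\in X\setminus Y$ large, this is at most $g_k(m_k)+kv_{k-1}<v_k$. So the inclusion fails by Theorem 4.

The last assertion follows by taking continuum many infinite sets with finite pairwise intersections. ∎

## 6 Growth Rates and the Triple Logarithm

For most bounds of interest, $\kappa$ can be eliminated from Theorem 4. In this section we find exactly how large a bound must be for its size alone to guarantee this.

**Theorem 5.** *Suppose that each $f\in\mathcal F$ is either constructible or $\Omega(\log\log\log n)$, and let $\mathcal G$ be any family. Then $\mathrm{Net}(\mathcal F)\subseteq\mathrm{Net}(\mathcal G)$ if and only if for every $f\in\mathcal F$ there is a $g\in\mathcal G^*$ with $\min(f(n),n)\le g(n)$ for all $n$.*

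*Proof.* Sufficiency is immediate from Theorem 4. For necessity, fix $f\in\mathcal F$. We may assume that $f$ is unbounded. We find $b$ and $d$ such that every large $n$ has an $m$ with
$$m\le n^b,\qquad\bar f(n)\le\bar f(m),\qquad\kappa(m)\le df(m).$$
Theorem 4 then supplies a $g\in\mathcal G^*$ with $\bar f(n)\le\bar f(m)\le g(m)\le g(n^b)$ for all large $n$, which suffices.

If $f=\Omega(\log\log\log n)$, let $m=2^{2^k}$ be the least number of this form that is at least $n$. Then $m\le n^2$. By Lemma 3.6(c), $\kappa(m)\le\log k+O(1)=O(f(m))$.

If $f$ is constructible, let $v=\bar f(n)$, and let $m'\le n$ be least with $\bar f(m')=v$. Note that $m'\ge v$, so $m'$ tends to infinity with $n$. A fixed machine finds $m'$ from the numeral of $v$ in time polynomial in $m'$. By Lemma 3.6(d), for a suitable fixed $b$ the number $m=(m')^b$ satisfies $\kappa(m)\le\log v+O(1)$. Since $\bar f(m)\ge v$, it has the required properties. ∎

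For nondecreasing bounds, Theorem 2 is a special case. For an example outside its reach, let $f(n)$ be the largest of the numbers $1,2,2^2,2^{2^2},\dots$ not exceeding $n$. Then $\log n\le f(n)\le n$, and each inequality is an equality infinitely often. So Theorem 2 separates $f$ from neither end. Theorem 5 gives
$$\mathrm{Net}(\log n)\subsetneq\mathrm{Net}(f)\subsetneq\mathrm{P/poly},$$
as one sees by testing $n=t$ and $n=t^2$, respectively, for large values $t$ of $f$.

The triple logarithm in Theorem 5 cannot be lowered at all.

**Theorem 6** (GAP THEOREM). *Let $h$ be a bound with $\liminf h(n)/\log\log\log n=0$. Then there are bounds $f\ge g\ge h$ and numbers $a_1<a_2<\cdots$ such that*
$$\mathrm{Net}(f)=\mathrm{Net}(g)\qquad\text{and}\qquad\bar f(a_j)\ge j\,g(a_j^{\,j})\ \text{ for all }j.$$
*If $h$ is recursive, $f$ and $g$ can be taken recursive.*

*Proof.* We construct intervals $[a_j,b_j)$ on which $\kappa$ is large, together with heights $V_j$. Start with $b_0=V_0=1$.

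At stage $j\ge1$, consider for a large $N$ the numbers
$$L=\lfloor\log_2\log_2N\rfloor,\qquad v=\max(h(N),V_{j-1}).$$
By the hypothesis on $h$, there are arbitrarily large $N$ with $j^2v\le\frac12\log_2L$. For such an $N$, fewer than $2\sqrt L$ numbers satisfy $\kappa(n)\le j^2v$, by Lemma 3.6(a).

The intervals $[2^{2^k},2^{2^{k+j}})$, where $k$ is a multiple of $j$ and $L/2\le k\le L-j$, are disjoint and lie below $N$. There are at least $L/(2j)-2$ of them. So if $N$ is large enough, one of them contains no $n$ with $\kappa(n)\le j^2v$, and its left endpoint exceeds both $b_{j-1}$ and $jv$. Call this interval $[a_j,b_j)$, and put $V_j=jv$.

Now define
$$f(n)=\max\big(\{h(n)\}\cup\{V_j\mid a_j\le n\}\big),\qquad g(n)=\max\big(\{h(n)\}\cup\{V_j\mid b_j\le n\}\big).$$
These are bounds with $f\ge g\ge h$, and they agree outside the intervals. The $V_j$ are nondecreasing, so for $n\in[a_j,b_j)$ we have
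$$g(n)\le V_j/j,\qquad f(n)=V_j,\qquad\kappa(n)>jf(n).$$

For any fixed $d$, the last inequality shows that $f(n)=g(n)$ for all but finitely many $n$ with $\kappa(n)\le df(n)$. Theorem 4 gives $\mathrm{Net}(f)\subseteq\mathrm{Net}(g)$, and the reverse inclusion is trivial. On the other hand, $V_j<a_j$ and $a_j^{\,j}<a_j^{2^j}=b_j$. Hence $\bar f(a_j)=V_j\ge jg(a_j^{\,j})$.

If $h$ is recursive, each stage can be carried out by a search, because $\kappa$ is computable. The $a_j$ increase, so $f$ and $g$ are then recursive. ∎

Theorems 5 and 6 together say that the growth criterion is correct for all pairs of bounds above $h$ if and only if $h=\Omega(\log\log\log n)$. They also show that "constructible" cannot be replaced by "recursive" in Theorem 5.

## 7 A Hierarchy by the Number of Weights

Constant factors are invisible in $\mathrm{Net}(f)$, since a net may spread its information over many weights. Once the number of irrational weights is fixed, they can become visible, and so can additive terms. Here we assume that the bound on the left of the inclusion is constructible.

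**Theorem 7.** *Let $f$ be a constructible bound, let $g$ be any bound, and let $r,s\ge1$. Then $\mathrm{Net}_r(f)\subseteq\mathrm{Net}_s(g)$ if and only if there is a $c$ such that*
$$\min(r\,f(n),n)\le s\,g(n^c)+c\qquad\text{for all }n.$$

*Proof.* For a constructible bound $u$ with $u(n)\le n$ and a sequence $\gamma$, define
$$R_u(\gamma)=\{\,0^{\langle n,0,j\rangle}\mid n\ge1,\ 1\le j\le u(n),\ \gamma_j=1\,\}.$$
This set has rate $u$, with seed $\gamma$. From it, $\gamma_{1:u(n)}$ can be read in time polynomial in $n$. Fix $u(n)=\min(rf(n),n)$. We prove three claims.

**(i)** *Every language in $\mathrm{Net}_r(f)$ is in $\mathrm P(R_u(\gamma))$ for some $\gamma$.*

Take $r$ sequences of rate $f$ as in Lemma 3.4, with a common clock $p$, and let $\gamma$ interleave their seeds. To decode $n$ bits of each sequence it suffices to know $r\min(f(n),p(n))\le u(rp(n))$ bits of $\gamma$. These can be read from $R_u(\gamma)$ in time polynomial in $n$.

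**(ii)** *If $u(n)\le sg(n^c)+c$ for all $n$, then $\mathrm P(R_u(\gamma))\subseteq\mathrm{Net}_s(g)$ for every $\gamma$.*

Write $\gamma$ as the interleaving of $s$ sequences $\gamma^1,\dots,\gamma^s$, and let $u'=\lceil u/s\rceil$. Then $R_u(\gamma)\in\mathrm P(R_{u'}(\gamma^1),\dots,R_{u'}(\gamma^s))$. Each of these $s$ sets has rate $u'$, and $u'(n)\le g(n^c)+c$. Apply Lemmas 3.2(b) and 3.4.

**(iii)** *If no $c$ satisfies the inequality, then $R_u(\gamma)\notin\mathrm{Net}_s(g)$ for almost every $\gamma$.*

Fix a polynomial-time machine with $s$ sequence tapes, and fix $s$ decoders. There is an $a$ such that, for $n\ge2$, the machine reads at most $n^a$ bits of each tape on the inputs $0^{\langle n,0,j\rangle}$ with $j\le n$.

Let $Z$ be the set of $\gamma$ for which the machine accepts $R_u(\gamma)$ using some sequences that these decoders produce at rate $g$. For $\gamma\in Z$, the word $\gamma_{1:u(n)}$ is determined by $n$ and the first $g(n^a)$ bits of each of the $s$ seeds. So $Z$ has outer measure at most $2^{sg(n^a)-u(n)}$ for every $n\ge2$.

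For each $c\ge a$ there is an $n$ with $u(n)>sg(n^c)+c$, and this $n$ is at least 2 because $u(1)=1$. Thus $Z$ has outer measure less than $2^{-c}$ for every $c\ge a$, and it is null. There are only countably many choices of machine and decoders, so (iii) follows from Lemma 3.4.

Claims (i) and (ii) prove sufficiency. Claim (ii), applied with $r$ and $f$ in place of $s$ and $g$, shows that every $R_u(\gamma)$ is in $\mathrm{Net}_r(f)$. So (iii) proves necessity. ∎

When the weights are unrestricted, one irrational weight is as good as any number of them [12]. Under a complexity bound there are exactly two possibilities.

**Corollary 7.1.** Let $f$ be constructible. If $\min(2f(n),n)\le f(n^c)+c$ for some $c$ and all $n$, then $\mathrm{Net}_r(f)=\mathrm{Net}_1(f)$ for all $r$. Otherwise
$$\mathrm{Net}_1(f)\subsetneq\mathrm{Net}_2(f)\subsetneq\mathrm{Net}_3(f)\subsetneq\cdots.$$

*Proof.* By Theorem 7, the inequality is equivalent to $\mathrm{Net}_2(f)=\mathrm{Net}_1(f)$. It remains to show that if $\mathrm{Net}_{r+1}(f)=\mathrm{Net}_r(f)$ for one $r$, then $\mathrm{Net}_t(f)=\mathrm{Net}_1(f)$ for all $t$. If $f$ is bounded, all these classes equal P.

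Otherwise put $\theta=1+1/(2r)$. Theorem 7 gives a $c$ with $\min((r+1)f(n),n)\le rf(n^c)+c$. Since $f$ tends to infinity, there is an $n_0$ such that
$$f(n^c)\ge\min(\theta f(n),\sqrt n)\qquad\text{for all }n\ge n_0.$$
By induction on $k$, $f(n^{c^k})\ge\min(\theta^kf(n),\sqrt n)$ for $n\ge n_0$. Choose $k$ with $\theta^k\ge t$ and substitute $n^2$ for $n$. This gives $f(n^{2c^k})\ge\min(tf(n),n)$ for $n\ge n_0$, and Theorem 7 yields $\mathrm{Net}_t(f)\subseteq\mathrm{Net}_1(f)$. ∎

Two natural bounds illustrate the alternatives.

- For $f(n)=\log n$, one irrational weight suffices.
- For $f(n)=\log\log n$, we have $f(n^c)\le f(n)+O(1)$ for each $c$, so every additional irrational weight adds power. Moreover, $\mathrm{Net}_1(f)\subsetneq\mathrm{Net}_1(f+h)$ for every unbounded constructible $h$, however slowly it grows. For $h=O(f)$, all these classes lie inside the single level $\mathrm{Net}(\log\log n)$ of the hierarchy of [3].
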